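# Linear representations of stationary processes valued in a separable Hilbert space: independent summands and identification of filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral operator measure of a Hilbert-valued linear process cannot detect an all-pass factor in its filter. We determine what remains of this ambiguity when the noise is independent rather than uncorrelated. Our main tool is a unique factorization theorem which needs no moments and no bound on the dimension: a closed separable space of random variables has a largest independent Gaussian summand, and any two independent decompositions of the rest have a common refinement. Consequently, outside their Gaussian part, two invertible representations of a process by i.i.d. noises differ only by a change of coordinates and by delays of independent blocks of the noise. With finite variance, this extends to all second countable locally compact Abelian groups. On $\mathbb Z^p$, still with finite variance, we also identify non-invertible filters driven by independent non-Gaussian scalar sources, provided that the sources are finite in number or uniformly correlated with the output. An example shows that some such condition is needed. We give applications to time reversibility and to the Cramér-Karhunen-Loève decomposition.

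## 1. Introduction

Many models for a time series valued in a separable Hilbert space $\mathcal H_0$ take the form
$$X_t=\sum_{s\in\mathbb Z}A(t-s)\,\varepsilon_s,\qquad t\in\mathbb Z. \tag{1.1}$$
The second order theory of such filters is well understood. Durand and Roueff [9] describe the admissible transfer functions, whose values may be unbounded operators, over any locally compact Abelian (l.c.a.) group. They also prove that a filter can be inverted as soon as its transfer function is injective almost everywhere. See [2] for the related prediction theory.

To invert a filter one must know it, and second moments do not determine it. For a standardized noise, the spectral density of (1.1) is $\hat A\hat A^*$. It is unchanged when $\hat A$ is replaced by $\hat A\hat T$ with $\hat T$ unitary-valued, and the new noise is again uncorrelated. In most models, however, the noise is i.i.d. The identification problem is to find the factors $\hat T$ that preserve this property.

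In the scalar non-Gaussian case, only a sign and a delay remain. After work of Donoho [8], Lii and Rosenblatt [19] and Findley [11], Cheng [5] proved this assuming finite variance and an almost everywhere positive spectral density. Breidt and Davis [3] treat some models with infinite variance. In finite dimension, Chan, Ho and Tong [4] assume either independent noise coordinates or conditions on higher cumulants.

The problem without time goes back to the Darmois-Skitovich theorem and underlies independent component analysis [17, 7, 13]. The versions of that theorem for vectors [14] and for Banach spaces [18] concern finitely many boundedly invertible coefficients. The closest result to our factorization theorem is that of Gutch and Theis [15], for finite-dimensional vectors with finite covariance.

A functional noise need not have independent coordinates, there is no Lebesgue measure with which to define its entropy, and the inverse filter is typically unbounded. Moreover, characteristic functions may vanish, so that identities between their logarithms near the origin do not imply independence. We proceed as follows.

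**Step 1)** We show that the projections which split a space of random variables into two independent parts commute, once a canonical Gaussian summand is removed (Theorem 3.1). No moment is assumed.

**Step 2)** In discrete time, and again without moments, we deduce all invertible representations of a process from any one of them (Theorem 4.1).

**Step 3)** With finite variance, on a second countable l.c.a. group $\mathbb G$, we find all the all-pass filters that map an independent noise to an independent noise (Theorem 4.2). Outside the Gaussian part, they are
$$\hat T(\chi)=\Big(\int_{\mathbb G}\overline{\chi(s)}\,\theta(\mathrm ds)\Big)V,\qquad \chi\in\hat{\mathbb G}, \tag{1.2}$$
where $V$ is a constant unitary and the projection-valued measure $\theta$ cuts the noise into independent blocks.

**Step 4)** In discrete time with finite variance, we replace invertibility by a visibility condition, for noises made of independent blocks of bounded dimension (Theorem 4.4). The condition is automatic for finitely many blocks. In particular, a scalar non-Gaussian linear process on $\mathbb Z^p$ with finite variance determines its filter up to scale and delay, with no assumption on its spectral density.

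**Step 5)** We extract a canonical linear part from every strictly stationary process with finite variance. For invertible finite variance processes, we characterize time reversibility in discrete time and, when there is no Gaussian part, independence of the Cramér-Karhunen-Loève summands.

To our knowledge, these results are new in this generality. Several ideas are borrowed. Step 1 uses the five-part decomposition of a pair of subspaces due to Halmos [16], and its conclusion resembles the de Rham theorem [12], with Gaussian spaces in place of Euclidean factors. Boolean algebras of independent decompositions appear in Feldman [10]. Step 4 combines the classical finite difference method [17] with the solution of the Kadison-Singer problem [20]. The linear part in Step 5 is modelled on Rosiński's decomposition of stable processes [22].

We do not treat estimation, or non-invertible filters driven by an infinite-dimensional noise with dependent coordinates.

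Section 2 fixes the notation, and Section 3 states the factorization theorem. The results on processes are in Section 4. Section 5 contains the proofs.

## 2. Basic definitions and notation

Hilbert spaces of values are real and separable, and are complexified when Fourier transforms are taken. The group $\mathbb G$ is l.c.a. and second countable. We write $\tau_hf=f(\cdot-h)$ and $\hat f(\chi)=\int\overline{\chi(t)}f(t)\,\mathrm dt$. Finite differences are denoted by $\Delta_uf=f(\cdot+u)-f$.

### 2.1 Spaces of variables

Let $\mathcal M$ be the space of centered square integrable real random variables, with the $L^2$ norm. Let $\mathcal L$ be the space of all real random variables modulo additive constants. In $\mathcal L$, $\xi_n\to\xi$ means that $\xi_n-c_n\to\xi$ in probability for some constants $c_n$. As a quotient of $L^0$, it is a complete metrizable topological vector space, and $\mathcal M$ embeds continuously in it. A *space of variables* is a closed separable subspace of $\mathcal M$ or of $\mathcal L$, with the corresponding topology.

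Put $\varphi(\xi)=\mathbb E\,\mathrm e^{\mathrm i\xi}$. Its modulus is well defined and continuous on $\mathcal L$. By symmetrization,
$$\xi_n\to0\text{ in }\mathcal L\iff|\varphi(s\xi_n)|\to1\text{ for all }s\text{ in a neighborhood of }0, \tag{2.1}$$
and the convergence is then uniform for $s$ in bounded sets. In particular, $\xi=0$ if $|\varphi(s\xi)|=1$ for all small $s$.

Two linear spaces of random variables are independent as soon as each element of one is independent of each element of the other. Independence is preserved by limits. We write $H=\boxplus_kH_k$ if the $H_k$ are countably many mutually independent closed subspaces whose sum is dense in $H$.

A space is *Gaussian* if all its elements are. On such a space, with centered representatives, the two topologies agree and independence means orthogonality.

Throughout, *stationary* means strictly stationary. For an $\mathcal H_0$-valued stationary process $X=(X_t)_{t\in\mathbb G}$, let $\bar H^X$ be the closed span in $\mathcal L$ of the variables $\langle X_t,x\rangle$. We say that $X$ has *finite variance* if it is centered, square integrable and mean square continuous. The closed span in $\mathcal M$ is then denoted by $H^X$. It is the real form of the scalar-valued modular time domain of [9]. The lag operators $U_h$ act on both spaces and preserve joint laws.

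### 2.2 Noises and linear processes

**Definition 2.1 (Noise).** A *noise* over a Hilbert space $E$ is a linear isometry $W:L^2(\mathbb G,E)\to\mathcal M$ with the following properties.

(i) For every Borel set $B$ and all $f,g$, the variables $W(1_Bf)$ and $W(1_{B^c}g)$ are independent.

(ii) For all $h$ and $f$, the variables $W(\tau_hf)$ and $W(f)$ have the same law.

The range of $W$ is denoted by $H^W$.

If $\mathbb G$ is countable, we set $\varepsilon_t(e)=W(1_{\{t\}}e)$. A centered Hilbert-valued i.i.d. sequence $(Z_t)$ with covariance operator $\Sigma$ defines a noise over the closure of the range of $\Sigma$, through $\varepsilon_t(\Sigma^{1/2}x)=\langle Z_t,x\rangle$. For $\mathbb G=\mathbb R$, a centered square integrable Lévy process defines a noise in the same way.

**Definition 2.2 (Linear process).** Let $A\in L^2(\mathbb G,\mathcal S_2(E,\mathcal H_0))$, where $\mathcal S_2$ is the Hilbert-Schmidt class. The process $X=A*W$ is defined by
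$$\langle X_t,x\rangle=W\big(A(t-\cdot)^*x\big).$$
This representation is *invertible* if $H^X=H^W$.

The Fourier transform of $A(t-\cdot)^*x$ is $\overline{\chi(t)}\hat A(\chi)^*x$. Hence $W(f)\perp H^X$ if and only if $\hat A\hat f=0$ a.e., and invertibility means that $\hat A(\chi)$ is injective for almost every $\chi$. Any real filter $\Phi$ of [9, Section 4.2] applied to $(Z_t)$ gives a linear process, with $\hat A=\Phi\Sigma^{1/2}$.

An *all-pass filter* is a unitary operator $T:L^2(\mathbb G,E')\to L^2(\mathbb G,E)$ commuting with translations. It multiplies Fourier transforms by a unitary-valued function $\hat T$.

### 2.3 Four known theorems

**(A) Alternating projections** [21]. If $P$ and $Q$ are orthogonal projections of a Hilbert space, then $(PQ)^n$ converges pointwise.

**(B) Cramér's theorem** [17]. If a sum of two independent variables is Gaussian, so are both terms.

**(C) Marcinkiewicz's theorem** [17]. If $g(s)=\log\varphi(s\xi)$ is a polynomial near $0$, then $\xi$ is Gaussian. By mollification, it is enough that, for some $m$, $\Delta_r^mg(s)=0$ for all small $r$ and $s$.

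**(D) Paving** [20], in the formulation of [1]. Let $I$ be countable, let $\Gamma$ be a bounded operator on $\ell^2(I)$ with zero diagonal, and let $\delta>0$. Then $I$ has a finite partition such that the compression of $\Gamma$ to each class has norm at most $\delta$.

## 3. Towards the identification of filters

**Definition 3.1 (Splitting projection).** A linear idempotent $P$ of a space of variables $H$ is *splitting* if its range and its kernel are independent. Its range is then called a *summand* of $H$, and we put $P^\perp=\mathrm{Id}-P$. A nonzero space is *prime* if its only summands are $\{0\}$ and itself.

In a Gaussian space every orthogonal projection is splitting. The next theorem says that this is the only source of non-uniqueness.

**Theorem 3.1 (Unique factorization).** *Let $H$ be a space of variables, in $\mathcal M$ or in $\mathcal L$.*

(i) *$H$ has a largest Gaussian summand $H_{\mathrm g}$. The elements of $H$ that are independent of $H_{\mathrm g}$ form a closed subspace $H_{\mathrm n}$, and $H=H_{\mathrm g}\boxplus H_{\mathrm n}$.*

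(ii) *The splitting projections of $H$ are exactly the direct sums of an orthogonal projection of $H_{\mathrm g}$ and a splitting projection of $H_{\mathrm n}$.*

(iii) *The splitting projections of $H_{\mathrm n}$ commute. They are stable under complements, products and limits of monotone sequences. If $H_{\mathrm n}=\boxplus_kK_k=\boxplus_lK'_l$, then $K_k=\boxplus_l(K_k\cap K'_l)$ for every $k$.*

Let $W$ be a noise over $E$. We say that an orthogonal projection $p$ of $E$ *splits $W$* if $W(f)\mapsto W(pf)$ is splitting. For countable $\mathbb G$, this means that $\varepsilon_0(pE)$ and $\varepsilon_0(p^\perp E)$ are independent.

**Corollary 3.2.** *There is an orthogonal decomposition $E=E_{\mathrm g}\oplus E_{\mathrm n}$ such that*
$$H^W_{\mathrm g}=W(L^2(\mathbb G,E_{\mathrm g})),\qquad H^W_{\mathrm n}=W(L^2(\mathbb G,E_{\mathrm n})).$$
*Every splitting projection of $H^W_{\mathrm n}$ that commutes with translations has the form $W(f)\mapsto W(pf)$.*

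## 4. Linear representations of a stationary process and applications

### 4.1 Invertible representations

We start with a countable group and assume no moments. A *generator* of a stationary process $X$ is a closed subspace $K$ of $\bar H^X$ such that $\bar H^X=\boxplus_tU_tK$.

Suppose that (1.1) converges in probability, with i.i.d. Hilbert-valued $\varepsilon_t$ whose coordinates belong to $\bar H^X$. Then the coordinates of $\varepsilon_0$ span a generator. For instance, this holds if $\mathbb E\log^+\|\varepsilon_0\|<\infty$ and $\sum_tA(t)z^t$ is holomorphic and boundedly invertible near the unit circle. The generator determines the terms of the series up to constants, since the component of $\langle X_t,x\rangle$ in $K$ is $\langle A(t)\varepsilon_0,x\rangle$.

**Theorem 4.1 (Uniqueness without moments).** *Let $\mathbb G$ be countable and let $K$ be a generator of a stationary process $X$. The generators of $X$ are exactly the spaces*
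$$K'=L\boxplus\big(\boxplus_{s\in\mathbb G}\,U_sK_s\big),$$
*where $K_{\mathrm n}=\boxplus_{s\in\mathbb G}K_s$ and $\boxplus_tU_tL=\boxplus_tU_tK_{\mathrm g}$. In particular, if $K$ is prime and not Gaussian, the only generators are the spaces $U_sK$.*

With finite variance, the result can be stated in the spectral domain and on any $\mathbb G$.

**Theorem 4.2 (All-pass filters preserving independence).** *Let $W$ be a noise over $E$ and let $T:L^2(\mathbb G,E')\to L^2(\mathbb G,E)$ be an all-pass filter. Then $W\circ T$ is a noise if and only if there are orthogonal decompositions $E'=E'_{\mathrm g}\oplus E'_{\mathrm n}$ and $T=T_{\mathrm g}\oplus T_{\mathrm n}$ with the following properties.*

(i) *$T_{\mathrm g}$ is an all-pass filter from $L^2(\mathbb G,E'_{\mathrm g})$ to $L^2(\mathbb G,E_{\mathrm g})$.*

(ii) *For almost every $\chi$,*
$$\hat T_{\mathrm n}(\chi)=\Theta(\chi)V,\qquad\Theta(\chi)=\int\overline{\chi(s)}\,\theta(\mathrm ds),$$
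*where $V:E'_{\mathrm n}\to E_{\mathrm n}$ is unitary and $\theta$ is a projection-valued measure on $\mathbb G$, acting on $E_{\mathrm n}$, all of whose values split $W$.*

**Corollary 4.3 (All invertible representations).** *Let $A*W$ and $A'*W'$ be invertible representations of processes with the same law. Then $\hat A'=\hat A\hat T$ a.e. for some $T$ as in Theorem 4.2, and $W'$ has the law of $W\circ T$. Conversely, each such $T$ gives an invertible representation of $A*W$.*

**Example 4.1.**

1. Let $\mathbb G=\mathbb Z$ and $Z_0=RB$, where $B$ is a Brownian path, $R$ is independent of $B$, and $R^2$ is integrable and not constant. Then $\varphi(\varepsilon_0(e))=F(\|e\|^2)$, where $F$ is a rescaled Laplace transform of $R^2$. A nontrivial splitting would give $F(a+b)=F(a)F(b)$, which forces $R^2$ to be constant. So an invertible filter is determined up to $V$ and a single delay.

2. Suppose that both noises have independent non-Gaussian coordinates. By Theorem 3.1, $E_{\mathrm g}=\{0\}$ and all projections that split $W$ are diagonal. The columns of $A'$ are therefore those of $A$, up to order, signs and one delay for each column.

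3. Let $W$ be compensated Poisson noise on $\mathbb R\times[0,1]$, so that $\mathbb G=\mathbb R$ and $E=L^2(0,1)$. For any measurable function $d$, one can take for $\Theta(\lambda)$ the multiplication by $\mathrm e^{-\mathrm i\lambda d(\cdot)}$. Thus $\theta$ need not be atomic.

### 4.2 Filters that cannot be inverted

Let $\mathbb G$ be countable. Consider a representation
$$X=Y+\sum_{j\in J}A_j*W_j,\qquad\sum_{j\in J}\|A_j\|^2<\infty. \tag{4.1}$$
Here $J$ is countable, $Y$ is a centered stationary Gaussian process, $W_j$ is a noise over $E_j$ with variables $\varepsilon^j_t(e)$, and all these terms are independent. The *impulse responses* of block $j$ form the space
$$\mathcal V_j=\{A_j(\cdot)e:e\in E_j\}\subset\ell^2(\mathbb G,\mathcal H_0).$$

**Definition 4.1 (Visibility).** The representation (4.1) is *visible* if $\sup_j\dim E_j<\infty$ and, for some $c>0$,
$$\big\|\operatorname{proj}\big(\varepsilon^j_0(e)\,\big|\,H^X\big)\big\|\ge c\|e\|\qquad\text{for all }j\in J,\ e\in E_j.$$

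This orthogonal projection vanishes only if $A_j(\cdot)e=0$. So every representation with finitely many finite-dimensional blocks is visible, once the noise directions that do not enter $X$ are discarded. This covers band-limited filters, more sources than observed coordinates, and an arbitrary $Y$.

Visibility also holds for infinitely many scalar sources if the sum in (4.1) is invertible and $Y$ has a spectral density at most $C$ times that of the sum. One can then take $c=(1+C)^{-1/2}$.

**Theorem 4.4 (Unmatched directions are Gaussian).** *Consider two visible representations of processes with the same law, with disjoint index sets $J$ and $J'$. For $j\in J\cup J'$, let $F_j$ be the span of those $e\in E_j$ such that*
$$A_j(\cdot)e\in\tau_s\mathcal V_k\quad\text{for some }(k,s)\in(J\cup J')\times\mathbb G,\ (k,s)\ne(j,0).$$
*Then $\varepsilon^j_0(e)$ is Gaussian for every $e\perp F_j$.*

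**Corollary 4.5 (Scalar sources).** *Let $\mathbb G=\mathbb Z^p$. In Theorem 4.4, suppose that all blocks are scalar and non-Gaussian, with impulse responses $a_j$. Suppose that, within each representation, no response is a multiple of a translate of another. Then there are a bijection $\sigma:J\to J'$, scalars $c_j\neq0$ and delays $s_j$ such that*
$$a_{\sigma(j)}=c_j\,\tau_{s_j}a_j,\qquad j\in J.$$

The second assumption only excludes sources that could be merged into one. With one source on each side, the corollary identifies the filter without the positivity assumption of [5].

Neither visibility here nor invertibility in Corollary 4.3 can simply be omitted. To see this, take i.i.d. copies of the random vector in the next proposition.

**Proposition 4.6.** *There are pairwise non-parallel vectors $v_0,v_1,\dots$ in $\mathbb R^2$ and two sequences $(\xi_j)_{j\ge0}$ and $(\xi'_j)_{j\ge1}$, each consisting of independent, centered, nondegenerate, non-Gaussian variables, such that*
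$$\sum_{j\ge0}\xi_jv_j\qquad\text{and}\qquad\sum_{j\ge1}\xi'_jv_j$$
*converge in mean square and have the same law.*

### 4.3 Independent components and time reversibility

Let $X$ be stationary with finite variance. If $P$ is a splitting projection of $H^X$ that commutes with the lags, define $PX$ by $\langle(PX)_t,x\rangle=P\langle X_t,x\rangle$. We call $PX$ a *component* of $X$.

By the Kolmogorov isomorphism [9, Section 4.1], $PX$ and $X-PX$ are outputs of filters applied to $X$, and they are independent. Conversely, if $X=Y+Z$ with two independent outputs of real filters applied to $X$, then $H^X=H^Y\boxplus H^Z$ and $Y$ is a component.

**Theorem 4.7 (Gaussian, linear and residual parts).** *Every stationary process $X$ with finite variance has a unique decomposition $X=X^{\mathrm g}+X^{\ell}+X^{\mathrm r}$ into independent components such that*

(i) *$X^{\mathrm g}$ is Gaussian;*

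(ii) *$X^\ell$ has an invertible linear representation and no nonzero Gaussian component;*

(iii) *no nonzero component of $X^{\mathrm r}$ is Gaussian or has an invertible linear representation.*

*Any two decompositions of $X-X^{\mathrm g}$ into countably many independent components have a common refinement.*

The Cramér-Karhunen-Loève decomposition [9, Section 4.3] writes $X$ as a sum of uncorrelated processes $X^{(k)}$. They are the outputs of the filters $\phi_k\otimes\phi_k$, where the $\phi_k(\chi)$ are eigenvectors of the spectral density. We assume that the eigenvectors are chosen so that these filters are real.

**Corollary 4.8 (Independent harmonic principal components).** *Let $X=A*W$ be invertible, with $E_{\mathrm g}=\{0\}$. The processes $X^{(k)}$, $0\le k<\dim E$, are mutually independent if and only if $E$ has an orthonormal basis $(e_k)$ in which $W$ has independent coordinates and $\hat A(\chi)e_k\in\mathbb C\,\phi_k(\chi)$ a.e.*

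A process is *reversible* if $(X_{-t})$ has the law of $(X_t)$. The following criterion extends the scalar results of [23, 6] and the multivariate results of [4] to arbitrary functional noises with finite variance.

**Corollary 4.9 (Time reversibility).** *Let $\mathbb G$ be countable and let $X=A*W$ be invertible. Then $X$ is reversible if and only if the two following conditions hold.*

(i) *The spectral density of $X^{\mathrm g}$ is invariant under $\chi\mapsto\bar\chi$.*

(ii) *There are an orthogonal decomposition $E_{\mathrm n}=\bigoplus_{s\in\mathbb G}E_s$, with the spaces $\varepsilon_0(E_s)$ mutually independent, and orthogonal involutions $V_s$ of $E_s$, such that*
$$\varepsilon_0(V_se)\overset{d}{=}\varepsilon_0(e)\quad\text{and}\quad A(s-t)e=A(t)V_se,\qquad e\in E_s,\ t\in\mathbb G.$$

For example, consider the autoregression $X_t=\Psi X_{t-1}+Z_t$, where $\Psi$ has spectral radius less than one. Here $A(t)=\Psi^t\Sigma^{1/2}$ for $t\ge0$, and $A(t)=0$ for $t<0$. Condition (ii) forces $E_s=\{0\}$ for $s<0$. For $s\ge0$ it gives $\Psi\Sigma^{1/2}V_s=\Psi A(s)=A(s+1)=0$ on $E_s$. So a reversible process of this kind is the sum of a Gaussian process and an independent i.i.d. sequence.

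## 5. Postponed proofs

### 5.1 Proofs of Section 3

By (2.1), the sets
$$N_\delta=\Big\{\xi:\inf_{|s|\le1}|\varphi(s\xi)|>1-\delta\Big\}$$
form a base of neighborhoods of $0$ in $\mathcal L$. A splitting projection satisfies
$$|\varphi(\xi)|=|\varphi(P\xi)|\,|\varphi(P^\perp\xi)|\le|\varphi(P\xi)|, \tag{5.1}$$
so it maps $N_\delta\cap H$ into itself. In $\mathcal M$, it is an orthogonal projection. In both settings, the splitting projections are therefore equicontinuous.

**Lemma 5.1.** *Let $H$ be a space of variables.*

(a) *The kernel of a splitting projection $P$ consists of all elements of $H$ that are independent of $PH$. Thus $P$ is determined by its range.*

(b) *Let $P_1,\dots,P_m$ be splitting, with $P_kP_l=0$ for $k\ne l$. Their ranges and their common kernel are mutually independent, and $\sum_kP_k$ is splitting.*

(c) *A summand of a summand is a summand.*

*Proof.* If $\xi$ is independent of $PH$, then $|\varphi(sP^\perp\xi)|=|\varphi(s\xi)||\varphi(sP\xi)|$. With (5.1), this gives $|\varphi(s\xi)|=|\varphi(sP\xi)|^2|\varphi(s\xi)|$. Taking $s$ small shows that $P\xi=0$, which proves (a).

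For (b), let $\xi_k\in P_kH$ and let $\xi_0$ lie in the common kernel. Splitting off $\xi_1,\dots,\xi_m$ in turn gives $\varphi(\sum_k\xi_k)=\prod_k\varphi(\xi_k)$. Assertion (c) follows from the same factorization, in two steps. ∎

The next lemma replaces orthogonality when there are no moments.

**Lemma 5.2.** *Let $H$ be a space of variables.*

(a) *If $P$ and $Q$ are splitting, then $(PQ)^n$ converges pointwise on $H$.*

(b) *A sequence of splitting projections with increasing ranges converges pointwise to a splitting projection onto the closure of the union of the ranges.*

(c) *If $H=\boxplus_kK_k$, then each $K_k$ is the range of a splitting projection $P_k$, and $\sum_kP_k\xi=\xi$ for all $\xi\in H$.*

*Proof.* In $\mathcal M$, convergence in (a) is theorem (A), and convergence in (b) is elementary.

In $\mathcal L$, let $C_P$ be the conditional expectation given $PH$. It is an orthogonal projection of the complex space $L^2(\Omega)$, and
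$$C_P\,\mathrm e^{\mathrm i\xi}=\varphi(\xi-P\xi)\,\mathrm e^{\mathrm iP\xi}$$
for any choice of representatives. Fix $\xi\in H$ and $s$ with $\varphi(s\xi)\ne0$. In case (a), put $\xi_n=(PQ)^n\xi$ and $\zeta_n=(C_PC_Q)^n\mathrm e^{\mathrm is\xi}$. In case (b), put $\xi_n=P_n\xi$ and $\zeta_n=C_{P_n}\mathrm e^{\mathrm is\xi}$.

In both cases, $\zeta_n$ is a constant multiple of $\mathrm e^{\mathrm is\xi_n}$. It converges in $L^2(\Omega)$, by (A) or by martingale convergence. The limit has mean $\varphi(s\xi)$, so it is nonzero. Hence
$$|\varphi(s(\xi_n-\xi_m))|=\frac{|\langle\zeta_n,\zeta_m\rangle|}{\|\zeta_n\|\,\|\zeta_m\|}\longrightarrow1\qquad(n,m\to\infty).$$
This holds for all small $s$. By (2.1), the sequence $(\xi_n)$ is Cauchy, so it converges in $H$.

In (b), the limit $P$ is continuous by equicontinuity. It takes values in the closure of the union of the ranges and is the identity there. It is splitting because the independence of $P_n\xi$ and $P_n^\perp\eta$ passes to the limit.

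For (c), let $K$ be the closed sum of the $K_l$ with $l\ne k$. It is independent of $K_k$. If a sequence of $K_k+K$ is Cauchy, so are its two components, by orthogonality or by (2.1). So $K_k+K$ is closed and equals $H$. The last claim follows from Lemma 5.1 and (b). ∎

We now come to the main step. Given splitting projections $P$ and $Q$, write $P_1=P$, $P_0=P^\perp$, and likewise for $Q$.

**Lemma 5.3.** *For $i,j\in\{0,1\}$, the operator $R_{ij}=\lim_n(P_iQ_j)^n$ is a splitting projection onto $P_iH\cap Q_jH$. These four projections annihilate each other and commute with $P$ and $Q$. The operator $R=\mathrm{Id}-\sum_{i,j}R_{ij}$ is a splitting projection with Gaussian range.*

*Proof.* **The range of $R_{11}$.** Let $\eta=R_{11}\xi$. By continuity $\eta=PQ\eta$, so $\eta\in PH$. By (5.1),
$$|\varphi(s\eta)|=|\varphi(sQ^\perp\eta)|\,|\varphi(sQ\eta)|\le|\varphi(sQ^\perp\eta)|\,|\varphi(s\eta)|.$$
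Taking $s$ small gives $Q^\perp\eta=0$. Since $R_{11}$ fixes $PH\cap QH$, it is an idempotent onto this space.

**Independence.** Fix $\eta\in PH\cap QH$ and put
$$D(\xi)=|\varphi(\eta+\xi)-\varphi(\eta)\varphi(\xi)|.$$
This does not depend on the representatives. Since $Q^\perp\xi$ is independent of $(\eta,Q\xi)$, we have
$$D(\xi)=|\varphi(Q^\perp\xi)|\,D(Q\xi)\le D(Q\xi),$$
and the same holds with $P$. If $R_{11}\xi=0$, then $D(\xi)\le D((PQ)^n\xi)\to0$. As $\eta$ and $\xi$ range over linear spaces, $R_{11}$ is splitting.

By Lemma 5.1(a), $R_{11}P^\perp=R_{11}Q^\perp=0$. So $R_{11}$ commutes with $P$ and $Q$ and vanishes on the three other intersections. The same arguments apply to each $R_{ij}$, and $R$ is splitting by Lemma 5.1(b).

**Gaussianity.** The space $K=RH$ is stable under $P$ and $Q$, and $(P_iQ_j)^n\to0$ on $K$ for all $i,j$. Choose $\delta$ such that any sum of five elements of $N_\delta$ lies in $N_{1/2}$. Put $N=N_\delta\cap K$ and $\psi=\log|\varphi|$.

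Take $u\in N\cap P_iH$ and $v\in N\cap Q_jH$, and define
$$h(\xi)=\Delta_u\Delta_v\psi(\xi),\qquad\xi\in N+N+N.$$
This domain is stable under $P_i$ and $Q_j$. By (5.1), $\Delta_u\psi(\zeta)=\Delta_u\psi(P_i\zeta)$ for $\zeta=\xi$ and for $\zeta=\xi+v$. Therefore
$$h(\xi)=\Delta_u\psi(P_i\xi+P_iv)-\Delta_u\psi(P_i\xi)=h(P_i\xi).$$
Exchanging the roles of $u$ and $v$ gives $h(\xi)=h(Q_j\xi)$. Hence $h(\xi)=h((P_iQ_j)^n\xi)\to h(0)$, so $h$ is constant.

Now let $u,v\in N$ be arbitrary. We have
$$\Delta_uf(\xi)=\Delta_{P_0u}f(\xi)+\Delta_{P_1u}f(\xi+P_0u),$$
and a similar identity for $v$ and $Q$. For $\xi\in N$, these express $\Delta_u\Delta_v\psi(\xi)$ as a sum of four functions of the preceding kind, evaluated in $N+N+N$. So $\Delta_u\Delta_v\psi$ is constant on $N$.

Let $\eta\in K$. Taking for $\xi,u,v$ small multiples of $\eta$, we see that the third differences of $s\mapsto\psi(s\eta)$ vanish near $0$. But $2\psi(s\eta)$ is the logarithm of the characteristic function of $\eta-\eta'$, where $\eta'$ is an independent copy of $\eta$. By (C) and (B), $\eta$ is Gaussian. ∎

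**Proof of Theorem 3.1.** (i) Suppose that $P$ and $Q$ have Gaussian ranges. In Lemma 5.3, the ranges of $R_{11}$, $R_{10}$, $R_{01}$ and $R$ are then Gaussian and mutually independent. So the range of $\mathrm{Id}-R_{00}$ is a Gaussian summand containing $PH$ and $QH$.

By separability, there is thus an increasing sequence of Gaussian summands whose union is dense in the union of all of them. By Lemma 5.2(b), the closure $H_{\mathrm g}$ of this union is a summand. It is Gaussian, and it is the largest such summand. Let $P_{\mathrm g}$ be its projection. Lemma 5.1(a) identifies $H_{\mathrm n}$ with $\ker P_{\mathrm g}$.

(ii) Apply Lemma 5.3 to a splitting projection $P$ and to $Q=P_{\mathrm g}$. By maximality $RH\subset H_{\mathrm g}$, so $Q$ is the identity on $RH$. On each $R_{ij}H$, both projections are scalar. Hence $P$ commutes with $P_{\mathrm g}$, and its restrictions to $H_{\mathrm g}$ and $H_{\mathrm n}$ are splitting. The converse follows from Lemma 5.1(b) and (c).

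(iii) By Lemma 5.1(c), $H_{\mathrm n}$ has no nonzero Gaussian summand. For two splitting projections of $H_{\mathrm n}$ we therefore have $R=0$, so $PQ=QP=R_{11}$ is splitting. Increasing limits are covered by Lemma 5.2(b), and decreasing limits follow by taking complements. For the last claim, let $P_k$ and $P'_l$ be the projections given by Lemma 5.2(c). Every $\xi\in K_k$ equals $\sum_lP'_lP_k\xi$, and the term of index $l$ lies in $K_k\cap K'_l$. ∎

From now on, we identify $H^W$ with $L^2(\mathbb G,E)$ and write $\pi(B)$ for the multiplication by $1_B$. It is splitting by Definition 2.1.

**Proof of Corollary 3.2.** A bounded operator that commutes with all $\pi(B)$ and all translations acts as a constant operator of $E$. Indeed, each of its entries in an orthonormal basis of $E$ is the multiplication by a translation invariant function.

The projection $P_{\mathrm g}$ commutes with $\pi(B)$ by Theorem 3.1(ii). It commutes with translations because they preserve laws, and hence preserve $H^W_{\mathrm g}$. This gives the first claim. The second follows in the same way from Theorem 3.1(iii). ∎

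### 5.2 Proofs of Section 4.1

**Proof of Theorem 4.1.** Put $H=\bar H^X$, and let $P_t$ be the splitting projection onto $U_tK$. The lags preserve $H_{\mathrm g}$ and $H_{\mathrm n}$, and each $P_t$ commutes with $P_{\mathrm g}$. A Gaussian summand of $K$ is also one of $H$. It follows that $K_{\mathrm g}=K\cap H_{\mathrm g}$ and $K_{\mathrm n}=K\cap H_{\mathrm n}$. Since $\sum_tP_t=\mathrm{Id}$,
$$H_{\mathrm g}=\boxplus_tU_tK_{\mathrm g},\qquad H_{\mathrm n}=\boxplus_tU_tK_{\mathrm n}.$$

The same holds for any other generator $K'$. Put $L=K'_{\mathrm g}$ and $K_s=K_{\mathrm n}\cap U_{-s}K'_{\mathrm n}$. Theorem 3.1(iii), applied in both directions, gives
$$K_{\mathrm n}=\boxplus_sK_s,\qquad K'_{\mathrm n}=\boxplus_s(U_sK_{\mathrm n}\cap K'_{\mathrm n})=\boxplus_sU_sK_s.$$

Conversely, let $L$ and $(K_s)$ be as in the statement. The spaces $U_tL$ and $U_tK_s$, for $s,t\in\mathbb G$, are mutually independent and have a dense sum in $H$. Regrouping them shows that $K'$ is a generator. ∎

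**Proof of Theorem 4.2.** Put $W'=W\circ T$. It has the same range as $W$ and satisfies Definition 2.1(ii). It is a noise exactly when all the projections $\pi'(B)=T\,1_B\,T^{-1}$ are splitting.

If $W'$ is a noise, Corollary 3.2 applied to $W$ and $W'$ gives the decomposition $T=T_{\mathrm g}\oplus T_{\mathrm n}$. On the Gaussian part, every orthogonal projection is splitting, so $T_{\mathrm g}$ is unrestricted. We may therefore assume that $E_{\mathrm g}=\{0\}$.

We use two observations. First, two commuting projection-valued measures on $\mathbb G$ have a joint projection-valued measure on $\mathbb G^2$. If both have splitting values, so does the joint measure. Indeed, by Theorem 3.1(iii), the sets on which it is splitting form a $\sigma$-field containing the rectangles.

Second, let $M_\chi$ be the multiplication by the character $\chi$. Since $\widehat{M_\chi f}(\omega)=\hat f(\omega\bar\chi)$,
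$$TM_\chi T^{-1}M_\chi^{-1}\ \text{ has transfer function }\ \omega\mapsto\hat T(\omega)\hat T(\omega\bar\chi)^{-1}. \tag{5.2}$$

Suppose that $W'$ is a noise. Then $\pi$ and $\pi'$ commute by Theorem 3.1(iii). Let $\theta$ be the image of their joint measure under $(t,t')\mapsto t-t'$. Conjugation by $\tau_h$ translates $\pi$ and $\pi'$ by the same amount, so $\theta$ commutes with translations. By Corollary 3.2, its values are projections of $E$ that split $W$. Moreover,
$$\Theta(\chi)=\int\overline{\chi(s)}\,\theta(\mathrm ds)=\Big(\int\chi\,\mathrm d\pi'\Big)\Big(\int\bar\chi\,\mathrm d\pi\Big)=TM_\chi T^{-1}M_\chi^{-1}.$$
By (5.2), for each $\chi$ we have $\hat T(\omega)=\Theta(\chi)\hat T(\omega\bar\chi)$ for almost every $\omega$. As $\Theta$ is a representation of $\hat{\mathbb G}$, the function $\Theta^{-1}\hat T$ is a.e. equal to each of its translates. It is therefore a.e. equal to a constant unitary $V$. This constant is real, because $\Theta$ and $\hat T$ are transfer functions of real operators.

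Conversely, suppose that $\hat T=\Theta V$. By (5.2),
$$\int\chi\,\mathrm d\pi'=\Theta(\chi)M_\chi=\iint\chi(t-s)\,\pi(\mathrm dt)\,\theta(\mathrm ds).$$
Finite measures are determined by their Fourier transforms. So $\pi'$ is the image of the joint measure of $\pi$ and $\theta$ under $(t,s)\mapsto t-s$, and its values are splitting. ∎

**Proof of Corollary 4.3.** Put $X=A*W$ and $X'=A'*W'$. The map $\langle X'_t,x\rangle\mapsto\langle X_t,x\rangle$ extends to a unitary $S:H^{X'}\to H^X$ which preserves laws and commutes with lags. By invertibility, $T=W^{-1}SW'$ is an all-pass filter. The map $W\circ T=SW'$ is a noise with the law of $W'$, so Theorem 4.2 applies.

Since $T$ sends $A'(t-\cdot)^*x$ to $A(t-\cdot)^*x$, we have $\hat T\hat A'^*=\hat A^*$, that is, $\hat A'=\hat A\hat T$. Conversely, this identity implies $A'*(W\circ T)=A*W$. ∎

### 5.3 Proofs of Section 4.2

The finite difference method removes one term of a functional equation at a time. Our equation has infinitely many terms, and the next lemma allows us to remove them in finitely many groups.

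**Lemma 5.4.** *Let $(K_i)_{i\in I}$ be a countable family of subspaces of a Hilbert space, each of dimension at most $d$. Suppose that $\sum_i\|\operatorname{proj}(\xi|K_i)\|^2\le b\|\xi\|^2$ for some $b$ and all $\xi$. Let $K$ be a finite-dimensional subspace. Then $I$ has a finite partition such that each class $C$ either is a singleton or satisfies*
$$K\cap\overline{\operatorname{Span}}(K_i:i\in C)=\{0\}.$$

*Proof.* Let $u_{i,1},\dots,u_{i,d}$ be an orthonormal basis of $K_i$, completed by zeros. For $\alpha,\beta\le d$, the matrix $\big(\langle u_{i,\alpha},u_{i',\beta}\rangle1_{i\ne i'}\big)_{i,i'}$ is bounded on $\ell^2(I)$ and has zero diagonal. Apply (D) with $\delta=1/(2d)$ to each of these $d^2$ matrices, and take a common refinement of the partitions.

Let $C$ be a class. For finitely many $v_i\in K_i$ with $i\in C$, put $c_\alpha=(\langle v_i,u_{i,\alpha}\rangle)_i$. Then
$$\Big|\big\|\textstyle\sum_iv_i\big\|^2-\sum_i\|v_i\|^2\Big|\le\frac1{2d}\big(\sum_\alpha\|c_\alpha\|\big)^2\le\frac12\sum_i\|v_i\|^2.$$
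So each element of the closed span of $(K_i)_{i\in C}$ has a unique square summable expansion $\sum_iv_i$. Consequently, the closed spans of $(K_i)_{i\in C\setminus F}$, for finite $F$, have intersection $\{0\}$. Since $K$ has finite dimension, one of them meets $K$ trivially. Replace $C$ by the corresponding set $C\setminus F$ and the singletons of $F$. ∎

**Proof of Theorem 4.4.** Identify the time domains of the two processes with a single space $H$, through the map $S$ used above. Put $I=(J\cup J')\times\mathbb G$. For $i=(k,s)$, define $L_i:E_k\to H$ by
$$L_ie=\operatorname{proj}(\varepsilon^k_s(e)\,|\,H),$$
and let $K_i$ be its range. The scalar product of $L_ie$ with $\langle X_t,x\rangle$ is $\langle A_k(t-s)e,x\rangle$. So two vectors of this form are equal exactly when the corresponding translated impulse responses are equal.

In the first representation, each $\xi\in H$ is the sum of a Gaussian variable and of the variables $\varepsilon_s^k(L_{(k,s)}^*\xi)$, for $(k,s)\in J\times\mathbb G$. All these terms are independent. The same holds in the second representation. Comparing variances and using visibility, we get
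$$c^2\sum_{i\in I}\|\operatorname{proj}(\xi|K_i)\|^2\le\sum_{i\in I}\|L_i^*\xi\|^2\le2\|\xi\|^2. \tag{5.3}$$

On the unit ball of $\mathcal M$, we have $|\varphi(\eta)-1|\le\|\eta\|^2/2$, so the principal logarithm satisfies $|\log\varphi(\eta)|\le\|\eta\|^2$. Put $\psi_i(e)=\log\varphi(\varepsilon^k_s(e))$. Computing $\log\varphi(\xi)$ in both representations gives
$$\sum_{i\in J\times\mathbb G}\psi_i(L_i^*\xi)-\sum_{i\in J'\times\mathbb G}\psi_i(L_i^*\xi)=q(\xi),\qquad\|\xi\|<1, \tag{5.4}$$
where $q$ is a quadratic form and the series converge absolutely.

Fix $i_0=(j,0)$ and $e\perp F_j$. By (5.3), Lemma 5.4 applies to $(K_i)_{i\ne i_0}$ and $K=K_{i_0}$. Let $C_1,\dots,C_m$ be the classes, with empty ones added so that $m\ge3$. Let $M_l$ be the closed span of the $K_i$ with $i\in C_l$.

We claim that $L_{i_0}^{-1}(M_l)\subset F_j$ for every $l$. For a singleton, this follows from the definition of $F_j$. For another class, the left-hand side is $\{0\}$, because $L_{i_0}$ is injective.

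The subspace $L_{i_0}^*(M_l^\perp)$ of the finite-dimensional space $E_j$ has orthogonal complement $L_{i_0}^{-1}(M_l)$. So it contains $e$. Choose $\xi_l\perp M_l$ with $L_{i_0}^*\xi_l=e$.

Apply $\Delta_{r\xi_1}\cdots\Delta_{r\xi_m}$ to (5.4) at the point $u\xi_1$, with $r$ and $u$ small. The right-hand side vanishes because $m\ge3$. Each term with $i\in C_l$ vanishes because $L_i^*\xi_l=0$. What remains is $\Delta_r^mg(u)=0$, where $g(u)=\psi_{i_0}(ue)$. By (C), $\varepsilon^j_0(e)$ is Gaussian. ∎

**Proof of Corollary 4.5.** Since source $j$ is not Gaussian, $F_j\ne\{0\}$. So $a_j$ is a multiple of $\tau_sa_k$ for some $(k,s)\ne(j,0)$. A nonzero translation has no eigenvector in $\ell^2(\mathbb Z^p,\mathcal H_0)$, hence $k\ne j$. By assumption, $k$ then belongs to the other representation and is unique. This holds for all $j\in J\cup J'$, which gives the bijection. ∎

**Proof of Proposition 4.6.** For each even $m\ge2$, put $t_{m,k}=b_m+k/m$ for $0\le k\le m$. The numbers $b_m\in[2,3]$ are chosen so that all these nodes are distinct. Lagrange interpolation of $t\mapsto(x+ty)^m$, evaluated at $t=1$, gives
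$$(x+y)^m=\sum_k\ell_{m,k}\,(x+t_{m,k}y)^m,\qquad|\ell_{m,k}|\le\frac{(3m)^m}{k!\,(m-k)!}\le(6\mathrm e)^m.$$
For a small $\kappa>0$, set $g_{m,k}(u)=\kappa(-1)^{m/2}\ell_{m,k}u^m/m!$. Then, with absolute convergence,
$$\kappa\,(\cos(x+y)-1)=\sum_{m,k}g_{m,k}(x+t_{m,k}y). \tag{5.5}$$

Let $w(x)=\frac2\pi(1+x^2)^{-2}$. This probability density has variance one and satisfies $w*w\le Cw$. Here and below, $C$ denotes constants that do not depend on $m$, $k$ or $\kappa$.

Fix a smooth, even, real, compactly supported function $\rho$ equal to $1$ on $[-5,5]$. Let $r_{m,k}$ be the real even function with Fourier transform $\rho\,(\mathrm e^{g_{m,k}}-1)$. Because of the factor $1/m!$, this transform and its first four derivatives are bounded by $C\kappa2^{-m}$. Hence $|r_{m,k}|\le C\kappa2^{-m}w$. Define
$$\mu_m=(1-2^{-m})\,\delta_0+2^{-m}w(x)\,\mathrm dx,\qquad\mu'_{m,k}=\mu_m+(\mu_m*r_{m,k})(x)\,\mathrm dx.$$

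For $\kappa$ small enough, $|\mu_m*r_{m,k}|\le2^{-m}w$ for all $m$ and $k$. Then $\mu_m$ and $\mu'_{m,k}$ are symmetric probability measures with variance at most $2^{1-m}$. Each has an atom of mass $1-2^{-m}$, so it is nondegenerate and not Gaussian. On $[-5,5]$, their Fourier transforms satisfy $\hat\mu'_{m,k}=\hat\mu_m\mathrm e^{g_{m,k}}$.

We form the two sums from the following independent sources.

- Along $(1,t_{m,k})$, the first sum has a source of law $\mu_m$, and the second has one of law $\mu'_{m,k}$.
- Along each coordinate axis, both sums have a source with density proportional to $(\sin(x/4)/x)^4$. Its characteristic function vanishes outside $[-1,1]$.
- Along $v_0=(1,1)$, the first sum alone has a source with characteristic function $\exp(\kappa(\cos u-1))$.

The variances are summable and the vectors are bounded. Outside $[-1,1]^2$, the characteristic functions of both sums vanish. On this square, $|x+t_{m,k}y|\le5$, and they agree by (5.5). ∎

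### 5.4 Proofs of Section 4.3

**Proof of Theorem 4.7.** Put $H=H^X$. The projection $P_{\mathrm g}$ commutes with the lags, and we set $X^{\mathrm g}=P_{\mathrm g}X$. The statement on common refinements is Theorem 3.1(iii).

Call a lag-invariant splitting projection $P$ of $H_{\mathrm n}$ *linear* if $PH_{\mathrm n}$ is the range of a noise $W$ with $W\tau_h=U_hW$. In that case, $x\mapsto W^{-1}\langle(PX)_0,x\rangle$ is a Hilbert-Schmidt operator from $\mathcal H_0$ to $L^2(\mathbb G,E)$. It therefore has the form $x\mapsto A(-\cdot)^*x$, and $PX=A*W$ is invertible. Conversely, if $PX$ has an invertible representation, then $P$ is linear.

If $P$ is linear and $Q$ is a lag-invariant splitting projection of $H_{\mathrm n}$, then $PQ$ is linear. Indeed, by Corollary 3.2 it acts on $H^W$ as a constant projection $p$, and we restrict $W$ to $L^2(\mathbb G,pE)$. A countable orthogonal sum of linear projections is also linear, since their noises are independent and can be added.

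Let $P_\ell$ be the sum of a maximal orthogonal family of nonzero linear projections. This family is countable by separability. For any linear $P$, the projection $PP_\ell^\perp$ is linear, hence zero. So $P_\ell$ is the largest linear projection. The processes $X^\ell=P_\ell X$ and $X^{\mathrm r}=X-X^{\mathrm g}-X^\ell$ have the required properties.

Consider another such decomposition, with projections $Q_{\mathrm g}$, $Q_\ell$ and $Q_{\mathrm r}$. The products $P_{\mathrm g}Q_\ell$ and $P_{\mathrm g}Q_{\mathrm r}$ define Gaussian components of its last two terms, so they vanish. As $Q_{\mathrm g}\le P_{\mathrm g}$, we get $Q_{\mathrm g}=P_{\mathrm g}$. Likewise $Q_\ell\le P_\ell$, and $P_\ell Q_{\mathrm r}$ is linear, hence zero. So $Q_\ell=P_\ell$. ∎

**Proof of Corollary 4.8.** If the $X^{(k)}$ are independent, they are nonzero components of $X$. By Corollary 3.2,
$$(\phi_k\otimes\phi_k)\hat A=\hat Ap_k\quad\text{a.e.},$$
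where the $p_k$ are constant orthogonal projections that split $W$ and sum to the identity. Since $\hat A$ is injective, each $p_k$ has rank one. This gives the basis.

Conversely, the stated condition implies the same identity with $p_k=e_k\otimes e_k$. So $X^{(k)}$ depends only on coordinate $k$ of the noise. ∎

**Proof of Corollary 4.9.** The reversed process has an invertible representation with filter $A(-\cdot)$ and noise $(\varepsilon_{-t})$, and this noise has the law of $W$.

Suppose that $X$ is reversible. Corollary 4.3 gives $\hat A(\bar\chi)=\hat A(\chi)\hat T(\chi)$, where $W\circ T$ has the law of $W$. On $E_{\mathrm g}$, this yields (i).

On $E_{\mathrm n}$, apply the identity twice and use the injectivity of $\hat A$. We obtain
$$\Theta(\chi)V\Theta(\bar\chi)V=\mathrm{Id}$$
almost everywhere, and then everywhere by continuity. At $\chi=1$, this gives $V^2=\mathrm{Id}$. It follows that $V$ commutes with $\Theta$, and hence with each $\theta_s=\theta(\{s\})$.

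Since the $\theta_s$ split $W$, for $e\in E_{\mathrm n}$ we have
$$\varepsilon_0(e)\overset d=W\big(T(1_{\{0\}}e)\big)=\sum_s\varepsilon_s(\theta_sVe)\overset d=\sum_s\varepsilon_0(\theta_sVe)=\varepsilon_0(Ve).$$
In the time domain, the identity between transfer functions reads $A(-t)=\sum_sA(t-s)\theta_sV$ on $E_{\mathrm n}$. This gives (ii), with $E_s=\theta_{-s}E_{\mathrm n}$ and $V_s=V|_{E_s}$.

Conversely, assume (i) and (ii). By (i), $X^{\mathrm g}$ is reversible. By (ii), reversing the part of $X$ driven by $E_s$ amounts to replacing $\varepsilon_t(e)$ by $\varepsilon_{-s-t}(V_se)$, which does not change the law of that block of the noise. So $X$ is a sum of independent reversible processes, and is reversible. ∎

## References

[1] J. Anderson. Extensions, restrictions, and representations of states on C\*-algebras. *Trans. Amer. Math. Soc.* 249, 1979.

[2] N. H. Bingham. Prediction theory for stationary functional time series. arXiv:2011.09937.

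[3] F. J. Breidt and R. A. Davis. Time-reversibility, identifiability and independence of innovations for stationary time series. *J. Time Series Anal.* 13, 1992.

[4] K.-S. Chan, L.-H. Ho and H. Tong. A note on time-reversibility of multivariate linear processes. *Biometrika* 93, 2006.

[5] Q. Cheng. On the unique representation of non-Gaussian linear processes. *Ann. Statist.* 20, 1992.

[6] Q. Cheng. On time-reversibility of linear processes. *Biometrika* 86, 1999.

[7] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[8] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*. Academic Press, 1981.

[9] A. Durand and F. Roueff. Weakly stationary stochastic processes valued in a separable Hilbert space: Gramian-Cramér representations and applications. arXiv preprint, 2019.

[10] J. Feldman. Decomposable processes and continuous products of probability spaces. *J. Funct. Anal.* 8, 1971.

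[11] D. F. Findley. The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. *Biometrika* 73, 1986.

[12] T. Foertsch and A. Lytchak. The de Rham decomposition theorem for metric spaces. *Geom. Funct. Anal.* 18, 2008.

[13] P. Forré. Foundations of independent component analysis. arXiv:2608.13229.

[14] S. G. Ghurye and I. Olkin. A characterization of the multivariate normal distribution. *Ann. Math. Statist.* 33, 1962.

[15] H. W. Gutch and F. J. Theis. Uniqueness of linear factorizations into independent subspaces. *J. Multivariate Anal.* 112, 2012.

[16] P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144, 1969.

[17] A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[18] W. Krakowiak. The theorem of Darmois-Skitovič for Banach space valued random variables. *Ann. Inst. H. Poincaré Probab. Statist.* 21, 1985.

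[19] K. S. Lii and M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.* 10, 1982.

[20] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison-Singer problem. *Ann. of Math.* 182, 2015.

[21] J. von Neumann. *Functional Operators II: The Geometry of Orthogonal Spaces*. Princeton University Press, 1950.

[22] J. Rosiński. On the structure of stationary stable processes. *Ann. Probab.* 23, 1995.

[23] G. Weiss. Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 1975.
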